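# Matching bounds on the worst-case convergence rate of the univariate Jovanovski–Madras and Poisson–gamma Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We study a family of Gibbs samplers with gamma conditionals, indexed by shapes $b,c_1,\dots,c_d$ with $\sum_j c_j>b$ and by offsets $z_1\leqslant\dots\leqslant z_d$. It contains the chain analyzed by Hobert and Khare (2015) and the Poisson–gamma sampler of Gelfand and Smith (1990). For every such choice of shapes, we either find the worst $L^2$ convergence rate over the offsets in closed form, or determine the corresponding relaxation time to within 15 iterations. The worst rate is below one if and only if $b$ is not a partial sum of the $c_j$. In particular, Hobert and Khare's offset-free rate $(a_2+a_3)/(a_1+a_2-1)$, proved for $a_1>a_3+1$, is optimal exactly when $a_1\geqslant a_3+2$, and some offset-free rate below one exists exactly when $a_1\neq a_3$.

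## 1. Introduction

Let $b,c_1,\dots,c_d>0$ be *shapes* satisfying $c_1+\dots+c_d>b$, let $0<z_1\leqslant\dots\leqslant z_d$ be *offsets*, and let $u\geqslant0$. These assumptions hold throughout. Define a probability density on $(0,\infty)^{d+1}$ by

$$\pi(x,y)\propto x^{b-1}e^{-ux}\prod_{j=1}^d y_j^{c_j-1}e^{-(x+z_j)y_j}. \tag{1.1}$$

The block Gibbs sampler for (1.1) alternates between $Y\mid X$ and $X\mid Y$. Its $X$-coordinate is a Markov chain that moves from $x$ to

$$\frac{G_0}{R_x},\qquad R_x=u+\sum_{j=1}^d\frac{G_j}{x+z_j}, \tag{1.2}$$

where $G_0\sim\text{Gamma}(b,1)$ and $G_j\sim\text{Gamma}(c_j,1)$ are independent. Write $P$ for its transition function and $\Pi$ for its invariant law. The *convergence rate* $\rho$ is the norm of $P$ on the mean-zero functions in $L^2(\Pi)$, and $1/(1-\rho)$ is the *relaxation time*. No geometric bound on the total variation distance that holds from every starting point can have a rate smaller than $\rho$ (Remark 2.3).

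Two cases have received attention. The first is

$$d=2,\quad u=0,\quad b=a_2+a_3,\quad c_1=a_1+a_2,\quad c_2=a_3+a_4. \tag{1.3}$$

This is the univariate chain of Jovanovski and Madras [9], for which Hobert and Khare [7] (hereafter H&K) obtained much better bounds by a monotone coupling. The second is the sampler of Gelfand and Smith [6] for the model $n_j\sim\text{Poisson}(z_jY_j)$, $Y_j\sim\text{Gamma}(a,X)$, $X\sim\text{Gamma}(a_0,u)$. There $b=a_0+da$, $c_j=a+n_j$, and the offsets are exposure times. Rosenthal [13] and Jerison [8] gave numerical drift and minorization bounds for this sampler on the pump failure data.

H&K's rate depends on $z_2/z_1$, but their Proposition 3.1 bounds it by $(a_2+a_3)/(a_1+a_2-1)$ for all $z_1\leqslant z_2$ when $a_1>a_3+1$. We ask how far a statement of this kind can be improved. That is, with the shapes and $u$ fixed, we want

$$\rho^*=\sup_{0<z_1\leqslant\dots\leqslant z_d}\rho .$$

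The answer is governed by the position of $b$ among the partial sums of the $c_j$. Define $\ell,p,q,\alpha,\beta$ by

$$p=\sum_{j<\ell}c_j<b\leqslant\sum_{j\leqslant\ell}c_j=q,\qquad \alpha=b-p,\qquad\beta=q-b,$$

and put

$$H(c)=\frac{\Gamma\big(\frac{b+c}2\big)^2}{\Gamma(b)\Gamma(c)},\qquad H(0)=0 .$$

Theorem 4.3 shows that

$$\rho^*=\max\{H(p),H(q)\}\qquad\text{if }\ \alpha\leqslant\frac b{b+1}\ \text{ or }\ \beta\leqslant1 .$$

In particular, $\rho^*=1$ if $\beta=0$. Whenever $\beta>0$, we prove that

$$\frac{b-1}{\mu}\leqslant\frac1{1-\rho^*}\leqslant1+\frac{b+1}{\mu},\qquad\text{where }\ \mu=\max_{\substack{s,t>0\\ s+t\leqslant1}}\min\{s(\alpha-s),\,t(\beta-t)\}. \tag{1.4}$$

With one further estimate, these results determine the worst-case relaxation time to within 15 iterations for all $d$ and all shapes. We also find $\rho^*$ exactly when $c_1\geqslant b$, which settles the optimality of H&K's constant.

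For instance, take $a_i=i$ in (1.3). H&K prove the rate $5/6$ when $1\leqslant z_2/z_1\leqslant2$, and their bound is void when $z_2/z_1$ is large. We obtain the rate $0.785$ for all $z_1\leqslant z_2$, and show that no rate below $3/4$ holds for all $z_1\leqslant z_2$.

Our results have two limitations. They do not cover the deeper hierarchies in [9]. Also, the lower bounds come from widely separated offsets, so a particular instance can be much faster than $\rho^*$.

Section 2 gives a general criterion for monotone reversible chains. In Section 3 we verify it for (1.2), which is the main step of the paper. Section 4 contains the lower bounds and the main theorem, and Section 5 returns to the two examples.

## 2. A bound on the convergence rate of a monotone chain

The words *increasing* and *decreasing* are used in the weak sense. In this section, $P$ is any Markov transition function on an interval $\mathsf X$ that is reversible with respect to a probability measure $\Pi$ and maps bounded increasing functions to increasing functions. We write $\langle f,g\rangle=\int fg\,d\Pi$ and define $\rho$ as before.

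**Theorem 2.1.** — *Let $g$ be continuous, strictly increasing and $\Pi$-integrable, with $\int g\,d\Pi=0$, and let $\lambda\in(0,1)$. Suppose that, for some $x_1\in\mathsf X$, the function $Pg-\lambda g$ is nonnegative to the left of $x_1$ and nonpositive to the right of $x_1$. Then $\rho\leqslant\lambda$.*

*Remark 2.2.* — Theorem 2.2 of [4] assumes that $Pg-\lambda g$ vanishes, and H&K's Theorem 2.1 assumes that it is decreasing. We need only one change of sign. In return, we assume reversibility and obtain an $L^2$ bound instead of a Wasserstein bound. Related uses of increasing test functions appear in [3], [5] and [14].

*Proof of Theorem 2.1.* — Let $D=Pg-\lambda g$, so that $\int D\,d\Pi=0$. If $f$ is bounded and increasing, then $\langle f,D\rangle=\langle f-f(x_1),D\rangle\leqslant0$. By reversibility, $\langle Pf,g\rangle\leqslant\lambda\langle f,g\rangle$. Since $Pf$ is again bounded and increasing, iteration gives $\langle P^nf,g\rangle\leqslant\lambda^n\langle f,g\rangle$.

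Now let $f$ be a truncation $\max\{v,\min\{g,w\}\}$ minus its mean. Both $P^{2n}f$ and $g-f$ are increasing with mean zero, so their inner product is nonnegative. Hence

$$\|P^nf\|^2=\langle P^{2n}f,f\rangle\leqslant\langle P^{2n}f,g\rangle\leqslant\lambda^{2n}\langle f,g\rangle .$$

Thus $f$ lies in the spectral subspace of $P$ associated with $[-\lambda,\lambda]$. Multiples of such functions approximate the centered indicators of half-lines, so their span is dense among the mean-zero functions. □

*Remark 2.3.* — Suppose that $\|P^n(x,\cdot)-\Pi\|_{\rm TV}\leqslant C(x)r^n$ for all $x$ and $n$, with $C$ finite. Then $r\geqslant\rho$ (cf. [12]). Indeed, $\langle P^{2n}f,f\rangle=O(r^{2n})$ for every bounded mean-zero $f$ supported on a set where $C$ is bounded, and these functions are dense among the mean-zero functions.

## 3. Upper bounds for the gamma chain

We return to (1.2). The density of $\Pi$ is $\pi(x)\propto x^{b-1}L(x)$, where

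$$L(x)=e^{-ux}\prod_j(x+z_j)^{-c_j}.$$

Note that $Ee^{-vR_x}=L(x+v)/L(x)$, and that

$$m(x):=-\frac{xL'(x)}{L(x)}=ux+\sum_j\frac{c_jx}{x+z_j}$$

is strictly increasing. The chain is monotone because $R_x$ decreases in $x$. As for any two-block Gibbs sampler [11], $P=SS^*$, where $S$ maps a function of $Y$ to its conditional expectation given $X$. Hence $P$ is reversible, and for square-integrable $f$,

$$(1-\rho)\operatorname{Var}f(X)\leqslant E\big[\operatorname{Var}(f(X)\mid Y)\big]. \tag{3.1}$$

For $c>0$ and $-b<\nu<c$, let $M_c(\nu)$ be the $\nu$th moment of the ratio of independent $\text{Gamma}(b,1)$ and $\text{Gamma}(c,1)$ variables. By Euler's product formula,

$$M_c(\nu)=\frac{\Gamma(b+\nu)\Gamma(c-\nu)}{\Gamma(b)\Gamma(c)}=\prod_{i=0}^\infty\Big(1+\frac{\nu(c-b-\nu)}{(b+i)(c+i)}\Big)^{-1}. \tag{3.2}$$

The unique minimizer is $\nu=(c-b)/2$, and the minimum is

$$H(c)=\prod_{i=0}^\infty\Big(1-\Big(\frac{c-b}{b+c+2i}\Big)^2\Big). \tag{3.3}$$

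We use the convention $1/\Gamma(0)=0$, so that $M_0(-s)=0$ for $0<s<b$.

We will apply Theorem 2.1 to a combination of $x^t$ and $x^{-s}$. The next lemma supplies the single change of sign. Put

$$U(x)=E\big[(xR_x)^{-t}\big]-\frac{\Gamma(q-t)}{\Gamma(q)},\qquad V(x)=E\big[(xR_x)^{s}\big]-\frac{\Gamma(p+s)}{\Gamma(p)} .$$

Since $xR_x$ increases in $x$, $U$ is decreasing and $V$ is increasing.

**Lemma 3.1.** — *Let $s,t>0$ with $s+t\leqslant1$ and $t<q$. Then $x^{s+t}U(x)/V(x)$ is decreasing on the interval $J=\{x:U(x)>0,\ V(x)>0\}$.*

*Proof.* — We factor the ratio and show that each factor is monotone.

*Step 1: the factorization.* Write $z=z_\ell$ and $\omega(y)=L(y)/(y+z)$, and define

$$A(y)=(y+z)(q-m(y))=\sum_{j\leqslant\ell}c_jz_j\frac{y+z}{y+z_j}-y\Big[u(y+z)+\sum_{j>\ell}c_j\frac{y+z}{y+z_j}\Big],$$

$$B(y)=\frac{y+z}{y}(m(y)-p)=u(y+z)+\sum_{j\geqslant\ell}c_j\frac{y+z}{y+z_j}-\frac1y\sum_{j<\ell}c_jz_j\frac{y+z}{y+z_j}.$$

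The ratio $(y+z)/(y+z_j)$ decreases in $y$ for $j\leqslant\ell$ and increases for $j\geqslant\ell$. Therefore $A$ is decreasing and $B$ is increasing.

Recall that, for $r\geqslant0$,

$$r^{-t}=\frac1{\Gamma(t)}\int_0^\infty v^{t-1}e^{-vr}dv,\qquad r^s=\frac s{\Gamma(1-s)}\int_0^\infty v^{-s-1}(1-e^{-vr})\,dv .$$

Apply these formulas to $R_x$, and to gamma variables with rate $x$ and shapes $q$ and $p$. With $w=x+v$, we get

$$\Gamma(t)\,x^tL(x)U(x)=\int_x^\infty(w-x)^{t-1}w^{-q}\big[w^qL(w)-x^qL(x)\big]dw, \tag{3.4}$$

$$\frac{\Gamma(1-s)}s\,x^{-s}L(x)V(x)=\int_x^\infty(w-x)^{-s-1}w^{-p}\big[x^pL(x)-w^pL(w)\big]dw. \tag{3.5}$$

The two brackets equal $\int_x^wy^{q-1}\omega(y)A(y)\,dy$ and $\int_x^wy^p\omega(y)B(y)\,dy$. For $y>x$, set

$$K_+(x,y)=y^{q-1}\int_y^\infty w^{-q}(w-x)^{t-1}dw=\int_1^\infty r^{-q}(ry-x)^{t-1}dr,$$

$$K_-(x,y)=y^p\int_y^\infty w^{-p}(w-x)^{-s-1}dw,$$

and let $N_\pm(x)=\int_x^\infty K_\pm(x,y)\omega(y)\,dy$. Then

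$$f^\pm_x(y)=\frac{K_\pm(x,y)\,\omega(y)}{N_\pm(x)}\,I_{(x,\infty)}(y)$$

are probability densities. Let $\bar A(x)=\int Af_x^+$ and $\bar B(x)=\int Bf_x^-$. All these integrals converge absolutely, because $K_+\leqslant(y-x)^{t-1}/(q-t)$, $K_-\leqslant(y-x)^{-s}/s$, and $(1+m(y))L(y)=O(y^{-q})$ as $y\to\infty$.

By Fubini's theorem, the right-hand sides of (3.4) and (3.5) are $N_+\bar A$ and $N_-\bar B$. Thus $\bar A$ and $\bar B$ are positive on $J$, and there

$$x^{s+t}\frac{U(x)}{V(x)}=\frac{\Gamma(1-s)}{s\,\Gamma(t)}\cdot\frac{\bar A(x)}{\bar B(x)}\cdot\frac{N_+(x)}{N_-(x)}. \tag{3.6}$$

*Step 2: $N_+$ and $N_-$ are decreasing on $J$.* Substituting $y=x+v$ gives

$$N_+(x)=\int_0^\infty\!\!\int_1^\infty r^{-q}\big(rv+(r-1)x\big)^{t-1}\omega(x+v)\,dr\,dv,$$

and the integrand decreases in $x$. Next, with $\varphi(y)=y^p\omega(y)$,

$$N_-(x)=\int_0^\infty\Big[\int_v^\infty(x+r)^{-p}r^{-s-1}dr\Big]\varphi(x+v)\,dv .$$

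Differentiate under the integral sign and discard the derivative of the bracket, which is nonpositive. Fubini's theorem then yields

$$N_-'(x)\leqslant\int_x^\infty(w-x)^{-s-1}w^{-p}\big[\varphi(w)-\varphi(x)\big]dw .$$

For $w>x$ we have $\varphi(w)-\varphi(x)\leqslant[w^pL(w)-x^pL(x)]/(x+z)$. By (3.5), it follows that $N_-'(x)<0$ whenever $V(x)>0$.

*Step 3: $\bar A/\bar B$ is decreasing on $J$.* Let $x<x'$ belong to $J$. Both kernels $K_\pm$ increase in their first argument. Together with Step 2, this gives $f^\pm_{x'}\geqslant f^\pm_x$ on $(x',\infty)$. Elsewhere, $f^\pm_{x'}=0\leqslant f_x^\pm$. So $f^\pm_{x'}$ is stochastically larger than $f_x^\pm$. Since $A$ is decreasing and $B$ is increasing, $\bar A(x')\leqslant\bar A(x)$ and $\bar B(x')\geqslant\bar B(x)$.

*Step 4: $N_+/N_-$ is decreasing.* We can write $K_+(x,y)=(y-x)^{t-1}\kappa_+(y/x)$ and $K_-(x,y)=(y-x)^{-s}\kappa_-(y/x)$, where for $v>1$,

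$$\kappa_+(v)=\int_1^\infty r^{-q}\Big(r+\frac{r-1}{v-1}\Big)^{t-1}dr,\qquad\kappa_-(v)=\int_1^\infty r^{-s-1}\Big(r-\frac{r-1}v\Big)^{-p}dr .$$

(For $\kappa_-$, substitute $w=x+r(y-x)$.) Thus $\kappa_+$ is increasing and $\kappa_-$ is decreasing.

For $0<\gamma\leqslant1$, let $W_\gamma(x)=\int_x^\infty(y-x)^{\gamma-1}\omega(y)\,dy$, and let $Q_{\gamma,x}$ be the law on $(1,\infty)$ with density proportional to $(v-1)^{\gamma-1}\omega(xv)$. The function $-y\omega'(y)/\omega(y)=m(y)+y/(y+z)$ is increasing. Hence $\omega(x'v)/\omega(xv)$ decreases in $v$ when $x<x'$, and $Q_{\gamma,x}$ is stochastically decreasing in $x$. Therefore

$$\frac{N_+(x)}{W_t(x)}=\int\kappa_+\,dQ_{t,x}\ \text{ is decreasing},\qquad\frac{N_-(x)}{W_{1-s}(x)}=\int\kappa_-\,dQ_{1-s,x}\ \text{ is increasing}.$$

It remains to check that $W_t/W_{1-s}$ is decreasing. The function $\omega$ is the Laplace transform of a positive measure $\sigma$ on $(0,\infty)$, so $W_\gamma(x)=\Gamma(\gamma)\int r^{-\gamma}e^{-xr}\sigma(dr)$. Up to a constant, $W_t/W_{1-s}$ is therefore the mean of $r^{1-s-t}$ under the law proportional to $r^{s-1}e^{-xr}\sigma(dr)$. This law is stochastically decreasing in $x$, and $1-s-t\geqslant0$, which completes the step.

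Steps 3 and 4, together with (3.6), prove the lemma. □

**Proposition 3.2.** — *If $0<s<\alpha$, $0<t<\beta$ and $s+t\leqslant1$, then*

$$\rho^*\leqslant\max\{M_p(-s),\,M_q(t)\}<1 .$$

*Proof.* — Call the maximum $\lambda$. It is less than one by (3.2). Fix the offsets. Since $s<b$ and $t<\beta$, both $x^{-s}$ and $x^t$ are $\Pi$-integrable. Choose $\theta>0$ so that $g(x)=\theta x^t-x^{-s}$ has mean zero. With $\xi_x=G_0/(xR_x)$,

$$Pg(x)-\lambda g(x)=\theta x^t\,\tilde U(x)-x^{-s}\,\tilde V(x),\qquad\tilde U(x)=E\xi_x^t-\lambda,\quad\tilde V(x)=E\xi_x^{-s}-\lambda .$$

The function $\tilde U$ is decreasing and $\tilde V$ is increasing. They cannot both be nonpositive at one point, because Jensen's inequality would then give both $E\log\xi_x<0$ and $E\log\xi_x>0$. Hence $(0,\infty)$ splits into three consecutive, possibly empty, intervals:

$$\{\tilde V\leqslant0\},\qquad\{\tilde U>0,\ \tilde V>0\},\qquad\{\tilde U\leqslant0\}.$$

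The function $Pg-\lambda g$ is positive on the first and negative on the third. To handle the second, note that

$$\tilde U=\frac{\Gamma(b+t)}{\Gamma(b)}U-\big(\lambda-M_q(t)\big),\qquad\tilde V=\frac{\Gamma(b-s)}{\Gamma(b)}V-\big(\lambda-M_p(-s)\big).$$

The subtracted constants are nonnegative. So the second interval lies in $J$, and on it $\tilde U/U$ and $V/\tilde V$ are positive and decreasing. By Lemma 3.1, $x^{s+t}\tilde U/\tilde V$ is decreasing there.

Thus the sign of $Pg-\lambda g$ is a decreasing function on $(0,\infty)$. Since $Pg-\lambda g$ has mean zero, a point $x_1$ as in Theorem 2.1 exists, and $\rho\leqslant\lambda$. □

Two choices of $(s,t)$ will be needed.

**Proposition 3.3.** — *If $\beta>0$ and $\mu$ is as in (1.4), then*

$$\rho^*\leqslant\max\{H(p),H(q),H(b+1)\}\qquad\text{and}\qquad\frac1{1-\rho^*}\leqslant1+\frac{b+1}\mu .$$

*Moreover, $1/(1-H(b+1))\leqslant4b+3$.*

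*Proof.* — First take $s=\min\{\alpha,1\}/2$ and $t=\min\{\beta,1\}/2$. If $\alpha\leqslant1$, then $M_p(-s)=H(p)$. If $\alpha>1$, a termwise comparison in (3.2) gives $M_p(-1/2)\leqslant M_{b+1}(1/2)=H(b+1)$. If $\beta\leqslant1$, then $M_q(t)=H(q)$. If $\beta>1$, then $M_q(1/2)\leqslant M_{b+1}(1/2)$, because gamma laws increase stochastically with the shape. This proves the first bound.

Since $(b+i)(c+i)\leqslant(i+(b+c)/2)^2$, formula (3.2) gives

$$\frac1{M_c(\nu)}-1\geqslant\frac{2\nu(c-b-\nu)}{b+c}\qquad\text{when }\nu(c-b-\nu)\geqslant0. \tag{3.7}$$

The case $c=b+1$, $\nu=1/2$ is the last assertion.

For the second bound, let $(s_0,t_0)$ attain $\mu$, and put $\varepsilon=\mu/(2b+2)$. As $\mu\leqslant s_0\alpha\leqslant s_0b$, we have $\varepsilon<s_0$. Take $s=s_0-\varepsilon$ and $t=t_0+\varepsilon$. Then

$$s(\alpha-s)\geqslant\mu-\varepsilon\alpha\geqslant\varepsilon(b+p),\qquad t(\beta-t)\geqslant\mu+\varepsilon\beta-2\varepsilon=\varepsilon(b+q).$$

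By (3.7), both $M_p(-s)$ and $M_q(t)$ are at most $1/(1+2\varepsilon)$. Proposition 3.2 now gives $1/(1-\rho^*)\leqslant1+1/(2\varepsilon)$. □

From a suitable starting point, these rates give total variation bounds whose constants are also free of the offsets.

**Proposition 3.4.** — *Let $x_*$ be the solution of $m(x_*)=b$. If $\rho\leqslant\lambda<1$, then for all $n\geqslant1$,*

$$\|P^n(x_*,\cdot)-\Pi\|_{\rm TV}\leqslant(1-\lambda)^{-1/4}\lambda^{n-1/2}.$$

*Proof.* — Let $k(x'\mid x)$ be the transition density, and let $\phi_x(y)=\pi(y\mid x)/\pi(y)$. Then $E\phi_x(Y)=1$ and $E\phi_x(Y)^2=k(x\mid x)/\pi(x)$. The density of $P^n(x,\cdot)$ with respect to $\Pi$ is $P^{n-1}S\phi_x$, and $S$ has norm $\sqrt\rho$ on mean-zero functions. By Cauchy–Schwarz,

$$4\|P^n(x,\cdot)-\Pi\|_{\rm TV}^2\leqslant\lambda^{2n-1}\,\frac{x\,k(x\mid x)}{x\,\pi(x)} .$$

A log-concave density on $\mathbb R$ with maximum $F$ and variance $v$ satisfies $1/12\leqslant F^2v\leqslant1$ (see [1]). Both $\log G_0$ and $\log X$ have log-concave densities. Let $v_0=\operatorname{Var}(\log G_0)$.

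The quantity $x\,k(x\mid x)$ is an average of values of the density of $\log G_0$, so it is at most $v_0^{-1/2}$. The maximum of the density of $\log X$ is $x_*\pi(x_*)$, and (3.1) gives $\operatorname{Var}(\log X)\leqslant v_0/(1-\lambda)$. Hence the fraction above is at most $\sqrt{12/(1-\lambda)}$ at $x=x_*$. Since $\sqrt{12}<4$, the result follows. □

## 4. Lower bounds and the worst-case rate

Dividing the chain by $\varepsilon>0$ replaces $(u,z_1,\dots,z_d)$ by $(\varepsilon u,z_1/\varepsilon,\dots,z_d/\varepsilon)$ and leaves $\rho$ unchanged. So $\rho^*$ is unaffected when $u$ is replaced by $\varepsilon u$. We make this replacement in both proofs below.

**Proposition 4.1.** — *If $c=c_1+\dots+c_i$ for some $1\leqslant i\leqslant d$, then $\rho^*\geqslant H(c)$.*

*Proof.* — We open a long stretch between $z_i$ and $z_{i+1}$ on which the chain is nearly a multiplicative random walk. Take $z_j=\varepsilon$ for $j\leqslant i$ and $z_j=1/\varepsilon$ for $j>i$. The invariant density is proportional to

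$$w_\varepsilon(x)=x^{b-1}e^{-\varepsilon ux}(x+\varepsilon)^{-c}\prod_{j>i}(1+\varepsilon x)^{-c_j},$$

which increases to $x^{b-c-1}$ as $\varepsilon\downarrow0$. Also, $G_0/R_x\to x\xi$ almost surely, where $\xi=G_0/(G_1+\dots+G_i)$.

Let $\nu=(c-b)/2$, $\Delta_1=[-T,0)$ and $\Delta_2=[0,T)$. For $r=1,2$, put $f_r(x)=T^{-1/2}x^\nu I_{\Delta_r}(\log x)$. By dominated convergence, as $\varepsilon\downarrow0$,

$$\int f_rf_{r'}\,w_\varepsilon\,dx\to\delta_{rr'},\qquad\int f_r\,(Pf_{r'})\,w_\varepsilon\,dx\to E\Big[\xi^\nu\,\frac{|\Delta_r\cap(\Delta_{r'}-\log\xi)|}T\Big].$$

As $T\to\infty$, the last expectation tends to $E[\xi^\nu]\delta_{rr'}=H(c)\delta_{rr'}$. So, for large $T$ and then small $\varepsilon$, the Rayleigh quotient of $P$ is uniformly close to $H(c)$ on the span of $f_1$ and $f_2$. This span contains a nonzero function with $\Pi$-mean zero. □

**Proposition 4.2.** — *If $\beta>0$, then $1/(1-\rho^*)\geqslant(b-1)/\mu$. If $p=0$ and $\beta>2$, then $\rho^*\geqslant b/(q-1)$.*

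*Proof.* — Take $z_j=\varepsilon$ for $j<\ell$, $z_\ell=1$, and $z_j=1/\varepsilon$ for $j>\ell$. Normalized as in the previous proof, the invariant density increases as $\varepsilon\downarrow0$ to the integrable function

$$w(x)=x^{\alpha-1}(1+x)^{-\alpha-\beta}.$$

Let $Z$ have density proportional to $w$.

For the first assertion we may assume $b>1$. The Brascamp–Lieb inequality [2] states that $\operatorname{Var}f\leqslant E[(f')^2/\Phi'']$ under a density $e^{-\Phi}$ with $\Phi''>0$. For the gamma law of $X$ given $Y$, we have $\Phi''(x)=(b-1)/x^2$. Inserting this in (3.1) and letting $\varepsilon\downarrow0$ gives

$$(b-1)(1-\rho^*)\leqslant\frac{E[Z^2f'(Z)^2]}{\operatorname{Var}f(Z)} \tag{4.1}$$

for smooth nonconstant $f$ with $Ef(Z)^2<\infty$.

Take $f(x)=x^\nu$, and let $\nu\uparrow\beta/2$ or $\nu\downarrow-\alpha/2$. The second moment of $f(Z)$ diverges while its mean stays bounded. So the quotient in (4.1) tends to $\beta^2/4$ or $\alpha^2/4$. This proves the assertion if $\mu=\min\{\alpha,\beta\}^2/4$.

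Otherwise $\mu<\min\{\alpha,\beta\}^2/4$. Let $s<\alpha/2$ and $t<\beta/2$ solve $s(\alpha-s)=t(\beta-t)=\mu$. A maximizing pair in (1.4) dominates $(s,t)$, so $s+t\leqslant1$. Equality must hold, since otherwise increasing both $s$ and $t$ would give a value larger than $\mu$. For $f(x)=x^t/t-x^{-s}/s$ we then have

$$x^2wf'=x^{\alpha-s}(1+x)^{1-\alpha-\beta},\qquad-(x^2wf')'=\big[(\beta-t)x^t-(\alpha-s)x^{-s}\big]w=\mu fw .$$

Integrate the second identity against $1$ and against $f$. The boundary terms vanish because $2s<\alpha$ and $2t<\beta$. We find that $Ef(Z)=0$ and that the quotient in (4.1) equals $\mu$.

For the second assertion, use $f(x)=x$ in (3.1), noting that $\operatorname{Var}(X\mid Y)=E[X^2\mid Y]/(b+1)$. Here $\alpha=b$, so

$$EZ=\frac b{\beta-1},\qquad EZ^2=\frac{b(b+1)}{(\beta-1)(\beta-2)}.$$

Letting $\varepsilon\downarrow0$ gives

$$1-\rho^*\leqslant\frac{EZ^2}{(b+1)\operatorname{Var}Z}=\frac{\beta-1}{q-1}=1-\frac b{q-1}.\qquad\square$$

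The upper and lower bounds combine to give our main result.

**Theorem 4.3.** — *Assume that $c_1+\dots+c_d>b$ and $u\geqslant0$, and let $h=\max\{H(p),H(q)\}$. Then $\rho^*\geqslant h$. We have $\rho^*<1$ if and only if $\beta>0$, and in that case (1.4) holds. Furthermore:*

*(i) If $h\geqslant H(b+1)$, then $\rho^*=h$. This case applies whenever $\alpha\leqslant b/(b+1)$ or $\beta\leqslant1$.*

*(ii) If $h<H(b+1)$, then*

$$\tau-15\leqslant\frac1{1-\rho^*}\leqslant\tau,\qquad\text{where }\ \tau=\min\Big\{4b+3,\ 1+\frac{b+1}\mu\Big\}.$$

*(iii) If $b\leqslant c_1\leqslant b+2$, then $\rho^*=H(c_1)$. If $c_1\geqslant b+2$, then $\rho^*=b/(c_1-1)$.*

*Proof.* — Proposition 4.1 gives $\rho^*\geqslant h$. If $\beta=0$, then $h=H(b)=1$, so $\rho^*=1$ and all the claims hold. Assume $\beta>0$. Then Propositions 3.3 and 4.2 give (1.4), and hence $\rho^*<1$.

(i) The equality follows from Proposition 3.3. If $\beta\leqslant1$, each factor of $H(q)$ in (3.3) is at least the corresponding factor of $H(b+1)$. The same is true of $H(p)$ when $\alpha\leqslant b/(b+1)$, because then $\alpha/(2b-\alpha+2i)\leqslant1/(2b+1+2i)$ for all $i\geqslant0$.

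(ii) The upper bound is Proposition 3.3. By (i), we have $\alpha>b/(b+1)$ and $\beta>1$. Taking $s=t=b/(2b+2)$ in (1.4) shows that $\mu\geqslant b^2/(2b+2)^2$. Since $1/(1-\rho^*)\geqslant\max\{1,(b-1)/\mu\}$,

$$\tau-\frac1{1-\rho^*}\leqslant\min\Big\{4b+2,\ 1+8\Big(1+\frac1b\Big)^2\Big\}\leqslant15 .$$

For the last inequality, use the first term when $b\leqslant13/4$ and the second otherwise.

(iii) Here $p=0$ and $q=c_1$, so $M_p(-s)=0$. Let $s\downarrow0$ and $t\uparrow\min\{\beta/2,1\}$ in Proposition 3.2. This gives $\rho^*\leqslant H(c_1)$ if $\beta\leqslant2$, and $\rho^*\leqslant M_q(1)=b/(c_1-1)$ if $\beta\geqslant2$. The two values agree at $\beta=2$. Propositions 4.1 and 4.2 give the reverse inequalities. □

If the order of the offsets is also free, any subset of the shapes can come first. Maximizing over the orders gives the following statement.

**Corollary 4.4.** — *Let $\bar\rho$ be the supremum of $\rho$ over all $(z_1,\dots,z_d)\in(0,\infty)^d$, and let $\bar h$ be the largest value of $H$ at a subset sum of $c_1,\dots,c_d$. Then*

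$$\bar h\leqslant\bar\rho\leqslant\max\{\bar h,H(b+1)\}.$$

*In particular, $\bar\rho=1$ if and only if $b$ is a subset sum.*

*Remark 4.5.* — Suppose the shapes are integers. By (3.3), $H(c)\leqslant H(b+1)$ whenever $|c-b|\geqslant1$. So the relaxation time is either unbounded or at most $4b+3$ for all offsets. Deciding which occurs, for shapes written in binary, is the NP-complete subset sum problem [10].

## 5. A comparison to the bound of Hobert and Khare

For the chain (1.3), H&K's total variation bound has rate

$$\lambda_G=(a_2+a_3)\,E\Big[\frac{r^2G_1+G_2}{(rG_1+G_2)^2}\Big],\qquad r=z_2/z_1\geqslant1 .$$

The integrand is at most $1/G_1$ and tends to $1/G_1$ as $r\to\infty$. Hence $\sup_r\lambda_G=(a_2+a_3)/(a_1+a_2-1)$, which is to be read as $\infty$ if $a_1+a_2\leqslant1$. Since $c_1-b=a_1-a_3$, Theorem 4.3 gives the following comparison.

| Shapes | $\rho^*$ | $\sup_r\lambda_G$ |
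|---|---|---|
| $a_1\geqslant a_3+2$ | $(a_2+a_3)/(a_1+a_2-1)$ | equal to $\rho^*$ |
| $a_3+1<a_1<a_3+2$ | $H(a_1+a_2)$ | strictly between $\rho^*$ and $1$ |
| $a_3<a_1\leqslant a_3+1$ | $H(a_1+a_2)<1$ | at least $1$ |
| $a_1=a_3$ | $1$ | greater than $1$ |
| $a_1<a_3$ | less than $1$; Theorem 4.3 applies with $\alpha=a_3-a_1$, $\beta=a_1+a_4$ | greater than $1$ |

In the first row, Remark 2.3 shows that no method can improve H&K's offset-free rate. In the fourth row, no offset-free rate below one exists. In the other three rows their result can be improved.

The example $a_i=i$ belongs to the last row, with $b=5$, $p=3$ and $q=10$. Proposition 4.1, and Proposition 3.2 with $(s,t)=(3/5,2/5)$, give

$$\frac34=H(3)\leqslant\rho^*\leqslant\max\Big\{\frac{\Gamma(4.4)\Gamma(3.6)}{\Gamma(5)\Gamma(3)},\ \frac{\Gamma(5.4)\Gamma(9.6)}{\Gamma(5)\Gamma(10)}\Big\}<0.785 .$$

By Proposition 3.4, 50 steps from $x_*$ bring the total variation distance below $10^{-5}$ for all $z_1\leqslant z_2$. H&K's rigorous count is 82 steps, for $(z_1,z_2)=(1,2)$ and $X_0=1$.

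Finally, the pump failure counts show how much the order of the exposures can matter. With the hyperparameters $a=1.802$ and $a_0=0.01$ used in [13], we have $b=18.03$. The five shortest exposures have counts $1,1,4,3,22$, so $p=16.208$ and $q=40.01$. Proposition 3.2 with $s=\alpha/2$ and $t=1-s$ then matches Proposition 4.1, and $\rho^*=H(16.208)\approx0.951$. The worst relaxation time over all exposures in the observed order is therefore about 21. If instead the four shortest exposures belonged to pumps with counts $1,1,4,5$, then Theorem 4.3(i) would give $\rho^*=H(18.208)$, a worst relaxation time of about 2200.

## Bibliography

[1] Bobkov (S. G.) and Chistyakov (G. P.). — On concentration functions of random variables. Journal of Theoretical Probability, 28, p. 976-988 (2015).

[2] Brascamp (H. J.) and Lieb (E. H.). — On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis, 22, p. 366-389 (1976).

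[3] Chen (M.-F.). — Eigenvalues, Inequalities, and Ergodic Theory. Springer, London (2005).

[4] Diaconis (P.), Khare (K.) and Saloff-Coste (L.). — Gibbs sampling, conjugate priors and coupling. Sankhyā, 72-A, p. 136-169 (2010).

[5] Fill (J. A.) and Kahn (J.). — Comparison inequalities and fastest-mixing Markov chains. ArXiv:1109.6075 (2011).

[6] Gelfand (A. E.) and Smith (A. F. M.). — Sampling-based approaches to calculating marginal densities. Journal of the American Statistical Association, 85, p. 398-409 (1990).

[7] Hobert (J. P.) and Khare (K.). — Computable upper bounds on the distance to stationarity for Jovanovski and Madras's Gibbs sampler. Annales de la Faculté des Sciences de Toulouse, 24, p. 935-947 (2015).

[8] Jerison (D. C.). — Quantitative convergence rates for reversible Markov chains via strong random times. ArXiv:1908.06459 (2019).

[9] Jovanovski (O.) and Madras (N.). — Convergence rates for hierarchical Gibbs samplers. ArXiv:1402.4733 (2014).

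[10] Karp (R. M.). — Reducibility among combinatorial problems. In Complexity of Computer Computations, Plenum, New York, p. 85-103 (1972).

[11] Liu (J. S.), Wong (W. H.) and Kong (A.). — Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika, 81, p. 27-40 (1994).

[12] Roberts (G. O.) and Tweedie (R. L.). — Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. Journal of Applied Probability, 38A, p. 37-41 (2001).

[13] Rosenthal (J. S.). — Minorization conditions and convergence rates for Markov chain Monte Carlo. Journal of the American Statistical Association, 90, p. 558-566 (1995).

[14] Salez (J.). — Spectral gap and curvature of monotone Markov chains. ArXiv:2305.04688 (2023).
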